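\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eK}{\mathsf{K}}
\newcommand{\eE}{\mathsf{E}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The generalised Airy distribution for many vicious Brownian paths: Gaussian fluctuations, large deviations and positive moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P\'erez Castillo and Boyer wrote the density of the area accumulated by $N$ vicious Brownian paths above a wall as an $N$-fold series over Airy zeros. We determine this distribution as $N\to\infty$, for reunions and meanders, with an absorbing or a reflecting wall. The area satisfies a local central limit theorem, and a large deviation principle of speed $N^2$ whose rate function is explicit in complete elliptic integrals. The rate function is $C^3$, but its third derivative has a logarithmic cusp. For reunions we also obtain a recursion for all positive moments at every $N$, the large-$N$ asymptotics of every cumulant, and the right tail at fixed $N$.

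\medskip\noindent\textbf{Keywords} Vicious walkers $\cdot$ Airy distribution $\cdot$ Large deviations $\cdot$ Toda equation
\end{abstract}

\section{Introduction}
The area under a Brownian excursion has the Airy distribution. Its Laplace transform is due to Darling and Louchard \cite{Da,Lo}, and its density and moments to Tak\'acs \cite{Ta}; see \cite{Ja} for a survey. The right tails for one excursion and one reflected bridge were found in \cite{JL,To}. For $N$ non-intersecting excursions, Tracy and Widom studied the expected areas under the lowest and highest paths \cite{TW}. P\'erez Castillo and Boyer \cite{PB} then found the density of the total area, for reunions and meanders and for both types of wall. They could evaluate their series up to $N=10$ for reunions and $N=2$ for meanders, and they left the positive moments as an open problem. Related work concerns the ground state of area-tilted paths \cite{IVW,GS}, and large deviations of the maximal height \cite{SMCF} or of the centre of mass of non-intersecting interfaces at one point \cite{NM}. We know of no earlier result on the fluctuations of the total area for large $N$.

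We find the large-$N$ distribution in all four cases, and we solve the moment problem for reunions. Section~\ref{s:def} defines the model and states the main theorem. Section~\ref{s:path} extends the Laplace transform of \cite{PB} for reunions to the other sign of its argument, where the Airy zeros give way to a continuous spectrum. Section~\ref{s:large} computes its large-$N$ limit and transfers the result to meanders. In Section~\ref{s:inv} we return to the density by means of Ehrhard's inequality \cite{Eh}, used earlier for deviation bounds on convex functions in \cite{PV}. Section~\ref{s:mom} treats the moments. The longer computations are in the appendices.

\section{Model definitions}\label{s:def}
Take $N$ standard Brownian motions on the half-line, absorbed ($\nu=\frac12$) or reflected ($\nu=-\frac12$) at $0$. Condition them to survive and not to meet during $[0,1]$, and let the starting points tend to $0$. In a \emph{reunion} (r) the end points also tend to $0$; in a \emph{meander} (m) they are free. We write
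\[
A_N=\sum_{i=1}^N\int_0^1x_i(\tau)\,d\tau,\qquad M_N(s)=\E\, e^{sA_N},
\]
and $Q_N$ for the density of $A_N$. Other durations follow by Brownian scaling.

Let $\eK,\eE=\int_0^{\pi/2}(1-p\sin^2\theta)^{\mp1/2}d\theta$ be the complete elliptic integrals of parameter $p$. Consider the two arcs
\begin{align}
b&=\frac{12(\eK-\eE)}{(1+p)\eE-(1-p)\eK},& a&=pb,& \sigma&=\tfrac4\pi\sqrt{2b}\,(\eE-\eK),&& p<1,\label{arc1}\\
a&=\frac{-12\,\eE}{(2-p)\eE-2(1-p)\eK},& b&=(1-p)a,& \sigma&=\tfrac4\pi\sqrt{-2a}\;\eE,&& 0<p<1,\label{arc2}
\end{align}
where $b=4$ at $p=0$ in \eqref{arc1}. They join at $(a,b,\sigma)=(-12,0,\sigma_c)$, with $\sigma_c=8\sqrt6/\pi$. We show in Appendix~\ref{a:eq} that $\sigma$ takes each real value exactly once on the resulting curve. Put $c=(a+b)/2$, $r=(b-a)/4$ and
\begin{equation}\label{Lam}
\Lambda(\sigma)=\log r+\frac12+\frac{r^2-8c}{30}.
\end{equation}
The Legendre transform $I$ of $\Lambda$ is infinite for $x\le0$, and on $(0,\infty)$ it is
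\begin{equation}\label{I}
I(x)=\frac16+\frac{r^2}{10}-\frac{2c}{15}-\log r\qquad\text{at}\qquad x=\frac{2(5-3c+r^2)}{15\,\sigma}.
\end{equation}
The two processes have the following data.
\[
\begin{array}{l|cccc}
 &\Lambda_*(\sigma)&I_*(x)&\bar x&v\\ \hline
\text{reunions}&\Lambda(\sigma)&I(x)&\sqrt2/3&1/48\\
\text{meanders}&\frac12\Lambda(2^{3/2}\sigma)&\frac12I(x/\sqrt2)&2/3&1/12
\end{array}
\]

\begin{theorem}\label{main}
For reunions and meanders, with either wall, the following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] $N^{-2}\log M_N(\sigma\sqrt N)\to\Lambda_*(\sigma)$ for every real $\sigma$. The variable $N^{-3/2}A_N$ satisfies a large deviation principle with speed $N^2$ and rate function $I_*$.
\item[(ii)] $\E A_N\sim\bar xN^{3/2}$ and $\Var A_N\sim vN$, and $(A_N-\E A_N)/\sqrt{vN}$ converges in law to a standard normal variable.
\item[(iii)] Let $\psi(x)=\sgn(x-\bar x)\sqrt{2I_*(x)}$. Uniformly for $x$ in compact subsets of $(0,\infty)$,
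\[
Q_N\big(\E A_N+N^{3/2}(x-\bar x)\big)=\frac{\psi'(x)+o(1)}{\sqrt{2\pi N}}\,e^{-(1+o(1))N^2I_*(x)}.
\]
\end{enumerate}
\end{theorem}

For $x-\bar x=O(1/N)$, part (iii) is a local central limit theorem. Farther out it gives the moderate and large deviations of the density, on the logarithmic scale.

\begin{theorem}\label{trans}
The function $I$ is $C^3$ on $(0,\infty)$, with $I''>0$. It is analytic except at $x_c=4\sqrt6\,\pi/45$, where
\[
I'''(x)=-\frac{1350\sqrt6}{\pi^3}\left(1-\frac{5/2+o(1)}{\log(1/|x-x_c|)}\right),\qquad x\to x_c .
\]
Moreover $I(x)\sim9\pi^2/(250x^2)$ as $x\to0$, and $I(x)\sim6x^2$ as $x\to\infty$.
\end{theorem}

Theorem~\ref{trans} is proved in Appendix~\ref{a:der}.

\section{Path integral approach}\label{s:path}
\subsection{Matrix representation}
Let $W=\{0\le x_1\le\dots\le x_N\}$ and $h(\bm x)=\prod_ix_i^{\nu+1/2}\prod_{i<j}(x_j^2-x_i^2)$. We use the following facts from \cite{KT}, on which the simulations of \cite{PB} also rest. Let $\mathfrak p$ be the space of Hermitian $2N\times2N$ matrices of class C ($\nu=\frac12$) or class D ($\nu=-\frac12$), with inner product $\frac12\Tr XY$. Its elements have spectrum $\{\pm x_i\}$ with $\bm x\in W$. Two elements with the same spectrum are conjugate under a unitary map preserving $\mathfrak p$. For Brownian motion on $\mathfrak p$, the vector $\bm x(\tau)$ is the Doob $h$-transform of $N$ absorbed or reflected Brownian motions killed on collision. Finally, a standard Gaussian element $Y$ of the real symmetric subspace of $\mathfrak p$ has spectral density proportional to $h(\bm y)e^{-|\bm y|^2/2}$.

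Let $\Xi^0$ be a Brownian bridge on $\mathfrak p$, independent of $Y$. The reunion is the spectrum of $\Xi=\Xi^0$, and the meander is that of $\Xi(\tau)=\Xi^0(\tau)+\tau Y$. In both cases the area is a norm of a centred Gaussian process:
\[
A_N=\|\Xi\|:=\frac12\int_0^1\Tr|\Xi(\tau)|\,d\tau .
\]
By Cauchy--Schwarz, $\|\cdot\|$ is at most $\sqrt N$ times the Cameron--Martin norm. Gaussian concentration about the median $a_N$ therefore gives
\begin{equation}\label{conc}
\mathbb P\big(|A_N-a_N|>u\sqrt N\big)\le2e^{-u^2/2}.
\end{equation}
In particular $M_N$ is entire.

A Doob transform does not change bridges. So vicious bridges from $\bm x$ to $\bm y$ are the spectrum of $\Xi^0(\tau)+(1-\tau)X'+\tau Y'$, where $X',Y'$ are independent of $\Xi^0$ and have spectra $\bm x,\bm y$. Their area $A^{\bm x,\bm y}$ satisfies
\begin{equation}\label{couple}
\big|A^{\bm x,\bm y}-\|\Xi^0\|\big|\le\tfrac12\sum_i(x_i+y_i).
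\end{equation}

\subsection{The Laplace transform of reunions for both signs}
Let $-\alpha_n$ and $-\beta_n$ be the zeros of $\Ai$ and $\Ai'$. Define a measure $\rho$ on $\R$ by
\[
\begin{array}{l|cc}
&\nu=\frac12&\nu=-\frac12\\ \hline
s<0&\sum_n\delta_{\alpha_n}&\sum_n\beta_n^{-1}\delta_{\beta_n}\\[3pt]
s>0&\dfrac{dE}{\pi^2(\Ai^2+\Bi^2)(-E)}&\dfrac{dE}{\pi^2(\Ai'^2+\Bi'^2)(-E)}
\end{array}
\]
and, with $\Delta$ the Vandermonde determinant, let
\[
Z_N(t)=\frac1{N!}\int\Delta(\bm E)^2\prod_ie^{-tE_i}\rho(dE_i),\qquad
Z^0_N(t)=\frac{\prod_{j=0}^{N-1}j!\,\Gamma(j+1+\nu)}{\pi^Nt^{N(N+\nu)}} .
\]

\begin{proposition}\label{gas}
For reunions and real $s\ne0$, we have $M_N(s)=Z_N(t)/Z_N^0(t)$ with $t=(s^2/2)^{1/3}$.
\end{proposition}

The case $s<0$ is the formula of \cite{PB}. For $N=1$, the functions in the second row of the table occur in the contour integrals of \cite{To,JL}.

\begin{proof}
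Let $G_s(x,y)$ be the unit-time kernel of one path weighted by $e^{s\int x\,d\tau}$, and let $\ell=(2|s|)^{1/3}$. In the variable $y=\ell x$, the Hamiltonian $-\frac12\partial_x^2-sx$ becomes $tH$ with $H=-\partial_y^2-\sgn(s)\,y$. Let $Hu_E=Eu_E$, with $(u_E,u_E')(0)$ equal to $(0,1)$ if $\nu=\frac12$ and to $(1,0)$ if $\nu=-\frac12$.

The corresponding spectral measure is $\rho$. For $s<0$ this is the usual normalisation of the Airy eigenfunctions. For $s>0$ and $\operatorname{Im}E>0$, the square-integrable solution is $\chi(y)=(\Bi+i\Ai)(-y-E)$. The two Weyl functions are $\chi'(0)/\chi(0)$ and $-\chi(0)/\chi'(0)$. Their imaginary parts on the real axis, divided by $\pi$, are the stated densities, because $\Ai\Bi'-\Ai'\Bi=1/\pi$.

The Feynman--Kac formula holds between compactly supported functions for every continuous potential bounded below by $-\epsilon x^2-C_\epsilon$ for all $\epsilon>0$ \cite[Theorem 1.2]{Si}. Apply it to $-s|x|$ and take odd or even parts:
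\[
G_s(x,y)=\ell\int e^{-tE}u_E(\ell x)u_E(\ell y)\,\rho(dE).
\]
The kernel $G_0$ has the same form, with the same $\ell$ and $t$, but with $H=-\partial_y^2$ and $\rho_0=E^\nu dE/\pi$ on $(0,\infty)$. By the Karlin--McGregor formula and \eqref{couple},
\[
M_N(s)=\lim_{\epsilon\to0}\frac{\det[G_s(\epsilon i/\ell,\epsilon j/\ell)]_{i,j\le N}}{\det[G_0(\epsilon i/\ell,\epsilon j/\ell)]_{i,j\le N}} .
\]
By Andr\'eief's identity, each determinant is $\ell^N/N!$ times the integral of $\det[u_{E_i}(\epsilon j)]^2$ against $\prod_ie^{-tE_i}\rho(dE_i)$, with $\rho_0$ in the denominator.

Put $\kappa=\nu+\frac12$. For all three operators $H$ we have $u_E(y)=\sum_k(-E)^kv_k(y)$, where $v_k(y)\sim y^{2k+\kappa}/(2k+\kappa)!$ as $y\to0$. The Cauchy--Binet formula gives
\[
\det[u_{E_i}(\epsilon j)]=\epsilon^{N(N-1+\kappa)}\big(C_N\Delta(\bm E)+O(\epsilon)\big),
\]
with the same $C_N\ne0$ in the three cases. This determinant is entire in $\epsilon$, and is at most $C\prod_ie^{C\sqrt{|E_i|}}$ in modulus for $|\epsilon|\le1$. By the Schwarz lemma the same bound holds after division by the power of $\epsilon$. Dominated convergence now applies, and the integral for $\rho_0$ is the Laguerre integral $Z_N^0$.
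\end{proof}

\section{The Laplace transform for large $N$}\label{s:large}
This section proves Theorem~\ref{main}(i).

\subsection{Reunions}
Take $s=\sigma\sqrt N$ with $\sigma\ne0$, and put $q=\sqrt2/|\sigma|$ and $E_i=Nx_i/t$. Proposition~\ref{gas} and Stirling's formula give
\begin{equation}\label{scaled}
\log M_N(s)=\tfrac32N^2+\log\int\Delta(\bm x)^2\prod_ie^{-Nx_i}\rho(dE_i)+O(N\log N).
\end{equation}
With $x_-=\max(-x,0)$, define
\[
V(x)=x+\tfrac43q\,x_-^{3/2},\qquad \F(\mu)=\int V\,d\mu-\iint\log|x-y|\,\mu(dx)\mu(dy).
\]
For $\sigma>0$, let $\F_*$ be the infimum of $\F$ over probability measures on $\R$. For $\sigma<0$, take the infimum over probability measures $\mu\le\omega$, where $\omega=q\sqrt x\,dx/\pi$ on $(0,\infty)$. We claim that
\begin{equation}\label{limit}
N^{-2}\log M_N(\sigma\sqrt N)\to\tfrac32-\F_* .
\end{equation}

For $\sigma<0$ this is proved in Appendix~\ref{a:disc}. For $\sigma>0$, the density of $\rho$ lies between two constant multiples of $(1+|E|)^\nu\exp(-\frac43E_-^{3/2})$. Fix $0<\delta<1$. For large $N$, and up to factors polynomial in $N$, the one-particle weight in \eqref{scaled} then lies between the two functions $e^{-N(V(x)\pm\delta|x|)}$. For a continuous potential growing faster than logarithmically, $N^{-2}$ times the logarithm of the partition function tends to minus the minimal energy \cite[Theorem 2.6.1]{AGZ}. The minimal energy for $V+\delta|x|$ is finite and concave in $\delta\in(-1,1)$, hence continuous. Letting $\delta\to0$ proves \eqref{limit}.

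Appendix~\ref{a:eq} shows that the minimiser has mean $\mu_1=(3c-r^2)/5$. Rescale $x$ by $\lambda=q^{-2/3}$. This removes $q$ from the constraint and from the term $x_-^{3/2}$, and exhibits $\F_*+\log\lambda$ as a minimum of affine functions of $\lambda$. Its supergradient $\mu_1/\lambda$ is continuous, so it is differentiable. Writing $D=\sigma\,d/d\sigma$, so that $D\lambda=\frac23\lambda$, we get
\[
D(\tfrac32-\F_*)=\tfrac23(1-\mu_1)=\tfrac2{15}(5-3c+r^2).
\]
By \eqref{DL} below, the right side equals $D\Lambda$. The limit in \eqref{limit}, extended by $0$ at $\sigma=0$, is a finite limit of convex functions and is therefore continuous. Since $\Lambda(0)=0$, the limit is $\Lambda$.

\subsection{Meanders}
Let $\phi_s(\bm y)=\log\E\exp(sA^{\bm0,\bm y})$. By conjugation invariance we may take $Y'$ deterministic and linear in $\bm y$. Hence, for $|s|\le C\sqrt N$, the function $\phi_s$ is Lipschitz with constant $CN$. Put $f_s=h\,e^{-|\bm y|^2/2+\phi_s}$ on $W$.

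The end point of a meander has density proportional to $f_0$. The midpoint of a reunion of duration $2$ has density proportional to $f_0^2$, and given the midpoint the two halves are independent. Therefore
\[
M^{(\mathrm m)}_N(s)=\frac{\int f_s}{\int f_0},\qquad M^{(\mathrm r)}_N(2^{3/2}s)=\frac{\int f_s^2}{\int f_0^2}.
\]
We claim that $\log\int f_s^j=j\log\max f_s+O(N\log N)$ for $j=1,2$.

Let $\bm y^0=(1,\dots,N)$, so that $h(\bm y^0)\ge1$. For large $N$ and $|\bm y|\ge N^2$, the bound $h(\bm y)\le|\bm y|^{N^2}$ gives $f_s(\bm y)\le f_s(\bm y^0)e^{-|\bm y|^2/4}$. This proves the upper bound, and shows that the maximum is attained at some $\bm y^*$ with $|\bm y^*|\le N^2$. If $\bm w\in W$ and $w_N\le N^{-3}$, then $h(\bm y^*+\bm w)\ge h(\bm y^*)$, so $f_s(\bm y^*+\bm w)\ge\frac12f_s(\bm y^*)$ for large $N$. These $\bm w$ fill a volume $N^{-3N}/N!$, which proves the lower bound. Thus
\[
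\log M_N^{(\mathrm m)}(s)=\tfrac12\log M_N^{(\mathrm r)}(2^{3/2}s)+O(N\log N).
\]
For both processes $\Lambda_*$ is finite and differentiable on $\R$, so the G\"artner--Ellis theorem completes the proof of Theorem~\ref{main}(i).\qed

\section{Inverse Laplace transform}\label{s:inv}
Let $\Phi$ be the standard normal distribution function, and put $\psi_N(x)=\Phi^{-1}(\mathbb P(A_N\le x))$. Ehrhard's inequality \cite{Eh} says that $\Phi^{-1}$ of a Gaussian measure is concave under Minkowski combinations of convex sets. Applied to the balls of $\|\cdot\|$, it shows that $\psi_N$ is concave on $(0,\infty)$. Hence
\begin{equation}\label{dens}
Q_N=(2\pi)^{-1/2}\,\psi_N'\,e^{-\psi_N^2/2}.
\end{equation}
We take the right derivative here, which gives the continuous version of $Q_N$ whenever there is one.

\begin{proof}[Proof of Theorem~\ref{main}(ii) and (iii)]
By Appendix~\ref{a:der}, $\Lambda_*'(0)=\bar x$ and $\Lambda_*''(0)=v$. Also $\psi$ is $C^1$, with $\psi'>0$ and $\psi'(\bar x)=v^{-1/2}$.

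Since $\log\Phi(-z)\sim-z^2/2$, the large deviation principle gives $N^{-1}\psi_N(N^{3/2}x)\to\psi(x)$ for $x\ne\bar x$. Monotonicity extends this to $\bar x$. When concave functions converge to a $C^1$ function, their derivatives converge locally uniformly. So
\begin{equation}\label{deriv}
\sqrt N\,\psi_N'(N^{3/2}x)\to\psi'(x)\quad\text{locally uniformly on }(0,\infty).
\end{equation}
The median satisfies $\psi_N(a_N)=0$ and $a_N\sim\bar xN^{3/2}$. By \eqref{deriv}, $\psi_N(a_N+y\sqrt N)\to y/\sqrt v$ for every $y$. Thus $(A_N-a_N)/\sqrt{vN}$ is asymptotically standard normal, and its moments converge by \eqref{conc}. This proves (ii), and also $\psi_N(\E A_N)\to0$.

Integrating \eqref{deriv} gives, locally uniformly,
\[
\psi_N\big(\E A_N+N^{3/2}(x-\bar x)\big)=o(1)+(1+o(1))N\psi(x).
\]
Half the square of the right side is $o(1)+(1+o(1))N^2I_*(x)$. Substitution in \eqref{dens} proves (iii).
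\end{proof}

The same concavity extends the leading-order tails of \cite{JL,To} from one path to any number.

\begin{proposition}\label{tail}
For reunions with $N$ fixed, put $d=N(N+2\nu)$. As $x\to\infty$,
\[
Q_N(x)\sim B_N\sqrt{\frac6{\pi N}}\Big(\frac{12x}N\Big)^{d}e^{-6x^2/N},\qquad
B_N=\frac{(2\pi)^{N/2}\,2^{-N(N+3\nu)}}{\prod_{j=0}^{N-1}\Gamma(j+1+\nu)}.
\]
\end{proposition}

\begin{proof}
For $s>0$, the density of $\rho$ at $-z$ is asymptotic to $\pi^{-1}z^\nu e^{-4z^{3/2}/3}$ as $z\to\infty$. Laplace's method, with $z=t^2/4+w\sqrt{t/2}$, reduces $Z_N$ to a Gaussian Hankel determinant:
\[
Z_N(t)\sim\pi^{-N}(t^2/4)^{\nu N}e^{Nt^3/12}(t/2)^{N^2/2}(2\pi)^{N/2}\prod_{j<N}j!\,.
\]
Hence $M_N(s)\sim B_Ns^de^{Ns^2/24}$. Put $x_s=Ns/12$. Under the law tilted by $e^{sA_N}$, the generating function of $A_N-x_s$ converges, so this variable tends in law to a centred normal variable of variance $N/12$.

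The function $\psi_N'$ decreases to a limit, which is positive by \eqref{conc}. Beyond the median, $\psi_N^2-Cx^2$ is concave, where $C=\psi_N'(a_N)^2$. Consider the tilted density of $A_N-x_s$ at $y$, multiplied by $e^{Cy^2/2}/\psi_N'(x_s+y)$. By \eqref{dens} it is a convex function of $y$ on any fixed interval, once $s$ is large. Weakly convergent convex functions converge pointwise. At $y=0$ this gives $Q_N(x_s)e^{sx_s}/M_N(s)\to\sqrt{6/(\pi N)}$.
\end{proof}

\section{Moments}\label{s:mom}
In this section we consider reunions. Let $m_{N,k}=\E A_N^k$, let $\kappa_{N,k}$ be the $k$th cumulant, and put $L=N+\nu/2$.

\begin{theorem}\label{mom}
For either wall, all $N\ge1$ and all $k\ge0$,
\begin{equation}\label{rec}
\sum_{j=0}^k\binom kjm_{N+1,j}\,m_{N-1,k-j}=\sum_{j=0}^k\binom kj\left[1+\frac{9(k-2j)^2-6k}{8N(N+\nu)}\right]m_{N,j}\,m_{N,k-j},
\end{equation}
where $m_{0,k}=\delta_{k0}$. For each fixed $k\ge1$, as $N\to\infty$,
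\begin{equation}\label{cum}
\kappa_{N,k}=\Lambda^{(k)}(0)\,L^{2-k/2}+O(L^{-k/2}).
\end{equation}
\end{theorem}

The term $j=k$ on the left of \eqref{rec} is $m_{N+1,k}$. So the recursion determines every positive moment from the classical moments for $N=1$ \cite{Ta,Ja}. For an absorbing wall, for example, $m_{1,1}=\sqrt{\pi/8}$ and $m_{1,2}=5/12$ give $m_{2,1}=\frac52\sqrt{\pi/8}$ and $m_{2,2}=5/2$. The variance $0.0456\ldots$ is already close to $L/48=0.0468\ldots$.

\begin{proof}
Andr\'eief's identity gives $Z_N=\det[(-\partial_t)^{i+j}Z_1]_{0\le i,j<N}$. Such Hankel determinants satisfy the classical Toda equation $Z_{N+1}Z_{N-1}=Z_N^2\,\partial_t^2\log Z_N$. In this proof write $D=s\,d/ds$, so that $t\partial_t=\frac32D$. Proposition~\ref{gas} turns the Toda equation into
\begin{equation}\label{toda}
\frac{M_{N+1}M_{N-1}}{M_N^2}=1+\frac{(\frac94D^2-\frac32D)\log M_N}{N(N+\nu)} .
\end{equation}
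Multiplying by $M_N^2$ and comparing Taylor coefficients proves \eqref{rec}.

For \eqref{cum}, let $u_k=\kappa_{N,k}/k!$ and $\lambda_k=\frac{3k}2(\frac{3k}2-1)$, and let $\delta^2$ denote the central second difference in $N$. Since $N(N+\nu)=L^2-\frac1{16}$, equation \eqref{toda} reads
\begin{equation}\label{todak}
\delta^2u_k=[s^k]\log\Big(1+\frac{\sum_j\lambda_ju_js^j}{L^2-1/16}\Big).
\end{equation}
Put $\mathcal L_k=\lambda_k/(L^2-\frac1{16})-\delta^2$.

For $k=1$ we have $\mathcal L_1u_1=0$, and Taylor expansion gives $\mathcal L_1L^{3/2}=O(L^{-9/2})$. Also $u_1\sim\Lambda'(0)L^{3/2}$ by Theorem~\ref{main}. The discrete Wronskian of $u_1$ and $L^{3/2}$ therefore has increments $O(L^{-3})$, and so is bounded. It follows that $u_1/L^{3/2}$ has increments $O(L^{-3})$, which proves \eqref{cum} for $k=1$.

Let $k\ge2$ and assume \eqref{cum} for smaller indices. By \eqref{dtoda} below, the sequences $\Lambda^{(j)}(0)L^{2-j/2}/j!$ satisfy \eqref{todak} up to $O(L^{-2-k/2})$. So the error $e=u_k-\Lambda^{(k)}(0)L^{2-k/2}/k!$ satisfies $\mathcal L_ke=O(L^{-2-k/2})$. By \eqref{conc}, $e=O(L^{k/2})$. Now $\mathcal L_kL^\theta\sim(\lambda_k-\theta(\theta-1))L^{\theta-2}$, and the coefficient is positive for $\theta=-k/2$ and for $\theta=k$. Choose $N_0$ large and then $C$ large. For every $\epsilon>0$, the sequences
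\[
f=CL^{-k/2}+\epsilon L^k\pm e
\]
are non-negative at $N_0$, tend to $+\infty$, and satisfy $\mathcal L_kf\ge0$ for $N>N_0$. At a negative minimum we would have $\mathcal L_kf<0$, so $f\ge0$. Let $\epsilon\to0$.
\end{proof}

\section{Conclusions}
All four generalised Airy distributions of \cite{PB} are governed, for large $N$, by the single function \eqref{Lam}. Its singularity occurs when the upper end $b$ of the equilibrium measure crosses zero. We have not obtained the prefactor of the density in the large deviation regime. Theorem~\ref{mom} and Proposition~\ref{tail} are proved for reunions only. The distribution of the area under an individual path, also asked for in \cite{PB}, is not treated here.

\appendix
\section{The discrete gas}\label{a:disc}
We prove \eqref{limit} for $\sigma<0$, adapting the usual argument for lattice gases \cite{Jo} to the Airy zeros. Let $E_n$ be the atoms of $\rho$, and put $x_n=tE_n/N$ and $\zeta(u)=(3\pi u/2)^{2/3}$. The asymptotics of the zeros give
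\[
E_n=\zeta(n)+O(n^{-1/3}),\qquad E_n-E_{n'}\asymp(n-n')n^{-1/3}\quad(n>n').
\]
The map $u\mapsto t\zeta(u)/N$ sends $du/N$ to $\omega$. Let $J_n$ be the image of $[n-1,n]$. To a configuration $n_1<\dots<n_N$ associate the probability measure $\mu_{\bm n}$ obtained by restricting $\omega$ to $\bigcup_iJ_{n_i}$, and let $\bar\mu_{\bm n}$ be its mean.

For $n>n'$, $u\in[n-1,n]$ and $u'\in[n'-1,n']$, consider the ratio $(\zeta(u)-\zeta(u'))/(E_n-E_{n'})$. It is comparable to $(u-u')/(n-n')$. It also equals $1+O((n-n')^{-2/3})$, because $n/n'\le1+n-n'$. Its logarithm therefore has average $O((n-n')^{-2/3})$, and these errors sum to $O(N^{4/3})$ over the pairs in a configuration. The average of $\log|x-y|$ over $J_n^2$ and the logarithm of the mass of $E_n$ are both $O(\log N+x_n)$. Finally, $x_n$ is within $O(N^{-2/3})$ of every point of $J_n$. So the configuration contributes to \eqref{scaled} the weight
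\[
\exp\big[-N^2\F(\mu_{\bm n})+O(N^{4/3}+N\bar\mu_{\bm n})\big].
\]

For the upper bound, $\log|x-y|\le(x+y)/4+C$ gives, for $0<\delta<1$,
\[
\F(\mu_{\bm n})\ge(1-\delta)\F_*+\delta(\bar\mu_{\bm n}/2-C).
\]
Moreover $\sum_{\bm n}e^{-\delta N^2\bar\mu_{\bm n}/4}\le(\sum_ne^{-\delta t\zeta(n-1)/4})^N=e^{O(N)}$. Let $N\to\infty$ and then $\delta\to0$.

For the lower bound, let $\mu$ be the compactly supported minimiser of Appendix~\ref{a:eq}. Let $n_i$ be the least $n$ with $\mu(J_1\cup\dots\cup J_n)\ge i/N$. These indices are distinct because $\mu\le\omega$. The measures $\mu_{\bm n}$ converge weakly to $\mu$, with uniformly bounded supports and densities. Hence $\F(\mu_{\bm n})\to\F_*$.\qed

\section{The equilibrium measure}\label{a:eq}
For $a<b$ with $a\ne0$, let $J$ be the interval between $a$ and $\min(b,0)$. Put
\[
P(y)=(y-a)(y-b),\quad w(y)=\frac1\pi\sqrt{\Big|\frac y{P(y)}\Big|},\quad S=\int_Jw\,dy,\quad T=\int_J(c-y)\,w\,dy .
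\]
We have $T>0$. For $a>0$ this is clear. For $a<0$, $w$ is the arcsine density on $[a,b]$ multiplied by the non-increasing function $\sqrt{y_-}$. We impose
\begin{equation}\label{end}
\sgn a=-\sgn\sigma,\qquad T=2S=|\sigma|/\sqrt2 .
\end{equation}
For $b>0$ substitute $y=a\sin^2\theta$ and $p=a/b$. For $b<0$ substitute $y=a(1-p\sin^2\theta)$ and $p=1-b/a$. The standard elliptic integrals give, respectively,
\begin{align*}
S&=\tfrac2\pi\sqrt b\,|\eK-\eE|,&\frac TS&=b\,\frac{(1+p)\eE-(1-p)\eK}{6(\eK-\eE)},\\
S&=\tfrac2\pi\sqrt{|a|}\;\eE,&\frac TS&=|a|\,\frac{(2-p)\eE-2(1-p)\eK}{6\eE}.
\end{align*}
For $b=0$ we get $S=\frac2\pi\sqrt{|a|}$ and $T/S=|a|/6$. Thus the solutions of \eqref{end} are exactly the points with $\sigma\ne0$ on the curve of Section~\ref{s:def}.

Take such a point. Then $\gamma=2q\,w\,dy$ is a probability measure on $J$ with mean $\gamma_1=c-2$. The function $|y^3P|^{1/2}$ vanishes at both ends of $J$, and integrating its derivative gives $\int(3P+yP')\,d\gamma=0$. So the second moment $\gamma_2$ and the variance of $\gamma$ satisfy
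\begin{equation}\label{gam}
5\gamma_2=5c^2-16c+12r^2,\qquad\Var\gamma=\tfrac45(3r^2+c-5).
\end{equation}
Let $R(z)=\sqrt{P(z)}\sim z$, with its cut on $[a,b]$, and define
\[
g(z)=\frac12-\frac{R(z)}2\int\frac{\gamma(dy)}{z-y}.
\]
This function is bounded, and at infinity $g=z^{-1}+\mu_1z^{-2}+\cdots$ with
\[
\mu_1=r^2+\tfrac12(c\gamma_1-\gamma_2)=(3c-r^2)/5 .
\]
So $g$ is the Stieltjes transform of the measure $\mu$ with density $-\pi^{-1}\operatorname{Im}g(x+i0)$, which has mass $1$ and mean $\mu_1$. We check the usual variational conditions \cite{ST,DS} for $U(x)=V(x)-2\int\log|x-y|\,\mu(dy)$, whose derivative is $V'-2\operatorname{Re}g$.

\emph{Case $\sigma>0$.} Here $\gamma=(1-V')\eta$, where $\eta$ is the arcsine law on $[a,b]$. Hence
\[
V'(x)-2g(x+i0)=R(x+i0)\int\frac{V'(x)-V'(y)}{x-y}\,\eta(dy).
\]
The integral is positive, since $V$ is convex and is not affine on $[a,b]$. So $\mu$ has a positive density exactly on $(a,b)$. The function $U$ is constant there and larger outside $[a,b]$.

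\emph{Case $\sigma<0$.} On $(0,a)$ we find $\mu=\omega$ and
\[
U'(x)=\frac{2q}\pi\sqrt{P(x)}\;\mathrm{p.v.}\!\int_0^a\frac{y}{\sqrt{b-y}}\,\frac{dy}{(y-x)\sqrt{y(a-y)}} .
\]
This is positive, because $y/\sqrt{b-y}$ is increasing and the principal value vanishes when this factor is replaced by a constant. On $(a,b)$ we have $U'=0$. Using $b-y>b-x$, the density there satisfies
\[
0<\frac{\sqrt{-P(x)}}{2\pi}\int\frac{\gamma(dy)}{x-y}
\le\frac q{\pi^2}\sqrt{x-a}\int_0^a\sqrt{\frac y{a-y}}\,\frac{dy}{x-y}
=\frac q\pi\big(\sqrt x-\sqrt{x-a}\big).
\]
So $\mu$ is strictly below $\omega$ on $(a,b)$. On $(b,\infty)$ we have $\mu=0$ and $U'>0$.

In both cases $\int U\,d(\mu'-\mu)\ge0$ for every admissible $\mu'$. By strict convexity of $\F$, the measure $\mu$ is the unique minimiser. It determines $a$ and $b$, so $\sigma$ is injective along the curve. The curve is continuous, and $\sigma$ tends to $-\infty$ and $+\infty$ at its two ends, namely $p\to1$ in \eqref{arc1} and $p\to0$ in \eqref{arc2}. Therefore $a$ and $b$ are continuous functions of $\sigma\in\R$.

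\section{Derivatives of $\Lambda$}\label{a:der}
We use the hodograph method, as for the continuum Toda lattice \cite{DM}. For $ab\ne0$, write $S$ and $T$ as contour integrals around $J$ and differentiate under the integral. This gives $T_a=2rS_a$ and $T_b=-2rS_b$. The functions $S$ and $T$ are homogeneous of degrees $\frac12$ and $\frac32$, so Euler's identity gives, on the curve $T=2S$,
\[
aS_a=S\,\frac{r+3}{4r},\qquad bS_b=S\,\frac{r-3}{4r}.
\]
In particular $S_a\ne0$. Also $S_b<0$. For $b>0$ this is clear from the definition of $S$, and for $b<0$ it follows from
\[
S=\frac2\pi\int_0^{\pi/2}\big(|a|\cos^2\theta+|b|\sin^2\theta\big)^{1/2}d\theta .
\]
So the Jacobian $-4rS_aS_b$ of $(S,T)$ does not vanish, and $a,b$ are analytic for $\sigma\ne0,\sigma_c$. They are also analytic at $0$, since \eqref{arc1} gives $\sigma=-2\sqrt2\,p+O(p^2)$.

Applying $D=\sigma\,d/d\sigma$ to \eqref{end} yields $S_aDa=S(r+1)/(2r)$ and $S_bDb=S(r-1)/(2r)$. Hence
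\begin{equation}\label{ode}
Da=2a\,\frac{r+1}{r+3},\qquad Db=2b\,\frac{r-1}{r-3}.
\end{equation}
It follows that $Dc-6Dr/r=2c-4$ and $3Dc-2rDr=2c-4r^2$. From \eqref{Lam} and \eqref{gam} we then get
\begin{equation}\label{DL}
D\Lambda=\tfrac2{15}(5-3c+r^2),\qquad D^2\Lambda=\tfrac4{15}(2r^2-c),\qquad\sigma^2\Lambda''=\tfrac16\Var\gamma .
\end{equation}
These formulas prove \eqref{I}, and show that $\Lambda''>0$ for $\sigma\neq0$. They also give
\begin{equation}\label{dtoda}
(2-\tfrac12D)(1-\tfrac12D)\Lambda=\log\big(1+(\tfrac94D^2-\tfrac32D)\Lambda\big),
\end{equation}
both sides being equal to $2\log r$.

\emph{Near $\sigma=0$.} We have $a\sim-\sqrt2\,\sigma$. The law of $y/a$ under $\gamma$ tends to the beta law with parameters $(\frac32,\frac12)$, whose mean is $\frac34$ and whose variance is $\frac1{16}$. Thus $c=2+\frac34a+o(a)$ and $r=1-\frac18a+o(a)$. By \eqref{DL}, $\Lambda'(0)=\sqrt2/3$ and $\Lambda''(0)=1/48$.

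\emph{The two ends.} As $p\to1$ in \eqref{arc1}, we have $c\sim6\eK$, $\log r\sim-2\eK$ and $\sigma\sim-8\sqrt3\,\eK^{3/2}/\pi$. So $x\sim\sqrt3\,\pi/(10\sqrt{\eK})$ and $I\sim6\eK/5$. As $p\to0$ in \eqref{arc2}, we have $c\sim a\sim-32/p^2$, $r^2\sim-2a$ and $\sigma^2\sim-8a$. So $x\sim\sigma/12$ and $I\sim\sigma^2/24$. This proves the last assertion of Theorem~\ref{trans}, and shows that $\Lambda'$ maps $\R$ onto $(0,\infty)$.

\emph{Near $\sigma_c$.} Here $a\to-12$, $b\to0$, $r\to3$ and $S\to2\sqrt{12}/\pi$. According as $b>0$ or $b<0$,
\[
S_b=-\frac1{2\pi}\int_0^{|a|}\frac{\sqrt u\,du}{\sqrt{|a|-u}\,(b+u)^{3/2}}
\quad\text{or}\quad
S_b=-\frac1\pi\int_0^{\pi/2}\frac{\sin^2\theta\,d\theta}{\sqrt{|a|\cos^2\theta+|b|\sin^2\theta}} .
\]
Both expressions are asymptotic to $-\log(1/|b|)/(2\pi\sqrt{12})$. Therefore $Db\sim-16/\log(1/|b|)$, and integration gives $\log|b|\sim\log|\sigma-\sigma_c|$. By \eqref{ode}, $Da\to-16$. So $a$ and $b$ are $C^1$, and $\Lambda$ is $C^3$. At $\sigma_c$, \eqref{DL} gives $\sigma\Lambda'=64/15$ and $\sigma^2\Lambda''=32/15$, whence $\Lambda'(\sigma_c)=x_c$. Differentiating once more,
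\[
\sigma^3\Lambda'''=\frac{(3r+1)Db-(3r-1)Da}{15}-2\sigma^2\Lambda''
=\frac{64}{15}\left(1-\frac{5/2+o(1)}{\log(1/|\sigma-\sigma_c|)}\right).
\]
Since $I'''=-\Lambda'''/(\Lambda'')^3$ and $x-x_c\asymp\sigma-\sigma_c$, Theorem~\ref{trans} follows.\qed

\end{document}
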